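# The storage cost of a parallel sum: a sharp trade-off between stored numbers and matrix-vector products in fixed-point splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Peng, Tang and He recently reduced from three to one the number of auxiliary variables stored by a primal-dual algorithm for each parallel sum $(K_i^*B_iK_i)\square(M_i^*D_iM_i)$, where $K_i:\mathcal G_i\to\mathcal X_i$ and $M_i:\mathcal G_i\to\mathcal Y_i$. We determine how far such reductions can go in finite dimension. We consider deterministic methods that have a fixed point on every solvable instance, return a solution at every fixed point, and access $K_i$, $M_i$ and their adjoints through $N$ matrix-vector products per iteration. Countably Lipschitz arithmetic and any bounded number of resolvent evaluations are allowed. For $m$ parallel sums and $N\ge16m$, the least number of reals carried between iterations is $d+\max\{\rho-N,0\}+O(m)$. Here $d$ is the total dimension of the primal space and the spaces $\mathcal X_i,\mathcal Y_i$, and $\rho=\sum_i\min\{\dim\mathcal G_i,\dim\mathcal X_i+\dim\mathcal Y_i\}$. The lower bound already holds for smooth strongly convex minimization. If $\dim\mathcal G_i\le\dim\mathcal X_i+\dim\mathcal Y_i$ for all $i$, the algorithm of Huang et al. is within $10m$ scalars of the optimum for its number of products.

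**Keywords.** Infimal convolution; Lower bound; Minimal lifting; Monotone inclusion; Primal-dual algorithm.

## 1. Introduction

Primal-dual splitting algorithms, such as those of Condat [1] and Vũ [2], solve structured monotone inclusions without inverting any linear operator. In exchange, they carry additional variables from one iteration to the next. This cost is noticeable in infimal convolution models for image restoration [3], where the stored variables are several times larger than the image. These models lead to the following problem.

**Problem 1.1.** Let $\mathcal H,\mathcal G_i,\mathcal X_i,\mathcal Y_i$, $i=1,\dots,m$, be Euclidean spaces of positive dimensions $h,g_i,a_i,b_i$. Fix $\mu>0$, $z\in\mathcal H$, $r_i\in\mathcal G_i$, and nonzero linear operators $L_i:\mathcal H\to\mathcal G_i$. Let $A,B_i,D_i$ be maximally monotone on $\mathcal H,\mathcal X_i,\mathcal Y_i$, respectively, and let $C:\mathcal H\to\mathcal H$ be $\mu^{-1}$-cocoercive. Let $K_i:\mathcal G_i\to\mathcal X_i$ and $M_i:\mathcal G_i\to\mathcal Y_i$ be nonzero linear operators. Find $x\in\mathcal H$ such that
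$$z\in Ax+\sum_{i=1}^mL_i^*\big((K_i^*B_iK_i)\square(M_i^*D_iM_i)\big)(L_ix-r_i)+Cx.\tag{1.1}$$

The work closest to ours is the following.

- Becker and Combettes [4] and Boţ and Hendrich [5] developed splitting algorithms for such parallel sums. The forward-backward algorithm in [5] stores $x$, dual variables $p_i\in\mathcal X_i$ and $q_i\in\mathcal Y_i$, and three vectors in each $\mathcal G_i$. Huang et al. [6] showed that one vector $y_i\in\mathcal G_i$ is enough.
- Ryu [7] initiated lower bounds on the number of stored vectors. Malitsky and Tam [8] proved that a sum of $n$ operators needs $n-1$ vectors if each resolvent is evaluated once and all other operations are linear. Morin et al. [9] added forward evaluations.
- Aragón-Artacho et al. [10] treated linear compositions. They bound the number of primal copies, assuming one evaluation of each resolvent and a prescribed number of dual copies. Xue and Zhang [11] attain the same lifting for parallel sums $B_i\square D_i$ with $D_i$ strongly monotone. The inner operators $K_i,M_i$ are absent from both problems.
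- Sundararajan et al. [12] showed that linear time-invariant decentralized gradient methods with one communication round need two states per agent.

These lower bounds do not decide whether $y_i$ can be removed. No resolvent in Problem 1.1 acts on $\mathcal G_i$, and $y_i$ only enforces the linear constraint $K_i^*p_i=M_i^*q_i$. The answer therefore depends on how much linear algebra an iteration may perform.

We determine this dependence. Put
$$n_i=a_i+b_i,\qquad\rho_i=\min\{g_i,n_i\},\qquad d=h+\sum_in_i,\qquad\rho=\sum_i\rho_i.$$
Let $S^*(N)$ be the least number of reals carried between iterations by an exact method, in the sense of Definitions 2.1 and 2.2, that uses at most $N$ products with $K_i,K_i^*,M_i,M_i^*$ per iteration. We prove that
$$d+(\rho-N)_+-5m\ \le\ S^*(N)\ \le\ d+(\rho-N)_++16m\qquad(N\ge16m),\tag{1.2}$$
where $t_+=\max\{t,0\}$. The lower bound holds for every $N$. Thus, up to $O(m)$, each additional product saves one real number until the auxiliary variables have disappeared. Additional resolvent evaluations save nothing. The lower bound allows nonlinear and adaptive methods, and it asks them to output only $x$.

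Section 2 defines the class of methods. Section 3 proves (1.2) and applies it to convex minimization. Section 4 gives storage counts for two image denoising models, and Section 5 concludes.

## 2. Preliminaries

We use the terminology of [13]. In particular, $J_A=(I+A)^{-1}$ and $A\square B=(A^{-1}+B^{-1})^{-1}$. Orthonormal bases $(e_j)$ are fixed, so linear operators are matrices.

Define
$$T_iy=(-K_iy,M_iy),\qquad R_ix=(K_iL_ix,0),\qquad c_i=(K_ir_i,0),$$
with values in $\mathcal X_i\oplus\mathcal Y_i=\mathbb R^{n_i}$. For $\mathbf x=(x,(w_i),(y_i))$ with $w_i=(p_i,q_i)$, set
$$\begin{aligned}
\mathbf M\mathbf x&=(Ax-z)\times\prod_i\big((B_i^{-1}p_i\times D_i^{-1}q_i)+c_i\big)\times\{0\},\\
\mathbf S\mathbf x&=\Big(\sum_iR_i^*w_i,\ (-R_ix-T_iy_i)_i,\ (T_i^*w_i)_i\Big),\qquad\mathbf Q\mathbf x=(Cx,0,0).
\end{aligned}$$
Then $\mathbf M$ is maximally monotone, $\mathbf S$ is skew, and $\mathbf Q$ is $\mu^{-1}$-cocoercive. A point solves (1.1) if and only if it is the first component of a zero of $\mathbf M+\mathbf S+\mathbf Q$; see [6, Lemma 3.1].

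A map on a subset of a Euclidean space is *countably Lipschitz* if its domain is a countable union of sets on which it is Lipschitz. This class is closed under composition. It contains every map computed by a terminating program that uses arithmetic, comparisons and smooth functions. Such maps do not increase Hausdorff dimension, which gives the following fact.

**Lemma 2.1.** *Suppose that a $k$-dimensional submanifold of a Euclidean space is covered by the ranges of countably many countably Lipschitz maps, each having at most $l$ real arguments. Then $k\le l$.*

The spaces and the data $\mu,z,r_i,L_i$ are fixed and known. An *instance* is a choice of $A,C,B_i,D_i,K_i,M_i$ such that $\|K_i\|,\|M_i\|<1$ and (1.1) has a solution. The normalization only means that upper bounds on the norms are known, since constants can be absorbed into $B_i$ and $D_i$.

**Definition 2.1.** An *$(S,N)$-method* has a state consisting of a vector $s\in\mathbb R^S$ and a label from a countable set. An iteration makes a sequence of calls and then returns a new state and an output in $\mathcal H$. A call is either a *product* with one of $K_i,K_i^*,M_i,M_i^*$, or an evaluation of one of $J_{\gamma A},J_{\gamma B_i},J_{\gamma D_i},C$, with $\gamma>0$. We require the following.

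(i) The operator called next, the decision to end the iteration, the new state and the output are functions of the state and the answers received in this iteration.

(ii) For each label and each sequence of operators called, the argument and the parameter $\gamma$ of the next call are countably Lipschitz functions of $s$ and the earlier answers.

(iii) An iteration makes at most $N$ products and at most $N_0$ other calls, where $N_0$ is any constant independent of the state and the instance.

Some regularity as in (ii) is necessary, since otherwise many reals could be packed into one by interleaving digits. As in [7–10], workspace used within an iteration is not counted.

**Definition 2.2.** A method is *exact* if, on every instance, its iteration has a fixed point and the output at every fixed point solves (1.1).

This is a version of the fixed-point encoding property of [7, 10]. It holds whenever the iteration map is continuous and, from every initial state, the states converge and the outputs converge to a solution.

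## 3. The optimal trade-off between storage and products

We first show what an exact method must have evaluated at a fixed point. We then derive the lower bound, construct a matching algorithm, and specialize to convex minimization.

Call an instance *smooth* if $C=0$, $A=\nabla f$, $B_i=\nabla\varphi_i$ and $D_i=\nabla\psi_i$, where $f,\varphi_i,\psi_i$ are $C^\infty$ and strongly convex. Put
$$\Theta_i(x)=\min\{\varphi_i(u)+\psi_i(v):(u,v)\in R_ix-c_i+\operatorname{ran}T_i\}.$$
The feasible pairs are $(K_iy',M_iy'')$ with $y'+y''=L_ix-r_i$. The unique minimizer $(u_i,v_i)$ is characterized by
$$K_i^*p_i=M_i^*q_i=:t_i,\qquad\text{where }p_i=\nabla\varphi_i(u_i),\quad q_i=\nabla\psi_i(v_i).\tag{3.1}$$
Thus $\nabla\Theta_i(x)=L_i^*t_i$, and (1.1) becomes
$$z=\nabla f(x)+\sum_iL_i^*t_i.\tag{3.2}$$
This equation has exactly one solution.

By the implicit function theorem, $(u_i,v_i)$ depends smoothly on $x$. Both this pair and the solution of (3.2) also depend smoothly on smooth perturbations of the data that preserve the ranks of the $T_i$. From now on, $x,u_i,v_i,p_i,q_i,t_i$ denote the values at the solution. The instance is *nondegenerate* if $\nabla\Theta_i(x)\ne0$ for every $i$.

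The next proof changes operators where they have not been queried, a device used for lifting bounds in [7].

**Lemma 3.1.** *Run one iteration of an exact method from a fixed point on a nondegenerate smooth instance.*

(i) *The points $x,u_i,v_i$ occur among the answers of the resolvents of $A,B_i,D_i$, respectively.*

(ii) *Let $V$ be the span of the arguments of $K_i$. Let $W$ be the span of $p_i$ and the arguments of $K_i^*$. If $\dim K_iV+\dim W\le a_i-2$, then $u_i\in K_iV$. The same holds with $(M_i,v_i,q_i,b_i)$ in place of $(K_i,u_i,p_i,a_i)$.*

*Proof.* If another smooth instance gives the same answers to all calls, then the state is also a fixed point for that instance, with the same output. Its solution is therefore $x$. If it differs from the given instance only in block $i$, then (3.2) shows that $\nabla\Theta_i(x)$ is unchanged. In particular, it is nondegenerate. We drop the index $i$.

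(i) Suppose that $x$ is not an answer of a resolvent of $A$. Choose $\chi\in C_c^\infty$ that vanishes near all these answers and has $\nabla\chi(x)\ne0$. For small $\varepsilon\neq0$, replacing $f$ by $f+\varepsilon\chi$ preserves all answers but violates (3.2), a contradiction.

Suppose next that $u$ is not an answer of a resolvent of $B$. Let a dot denote differentiation at $x$ in the direction $\dot x=\nabla\Theta(x)$. Choose $\chi\in C_c^\infty$ that vanishes near these answers and has $\nabla\chi(u)=\dot u$. Let $\Theta^\varepsilon$ be the value function obtained from $\varphi+\varepsilon\chi$. Then $\nabla\Theta^\varepsilon(x)$ is constant for small $\varepsilon$. By first-order optimality, $\partial_\varepsilon\Theta^\varepsilon(x')|_{\varepsilon=0}=\chi(u(x'))$ for $x'$ near $x$. Hence
$$0=\partial_\varepsilon\langle\nabla\Theta^\varepsilon(x),\dot x\rangle\big|_{\varepsilon=0}=\|\dot u\|^2.$$
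It follows that $\dot p=0$ and $\dot t=0$. Since $(\dot u,\dot v)\in R\dot x+\operatorname{ran}T$ and $(\dot p,\dot q)\perp\operatorname{ran}T$,
$$\langle\dot u,\nabla^2\varphi(u)\dot u\rangle+\langle\dot v,\nabla^2\psi(v)\dot v\rangle=\langle L\dot x,\dot t\rangle=0.$$
Thus $\dot u=\dot v=0$, and $\|\nabla\Theta(x)\|^2=\dot\Theta=0$, a contradiction. The proof for $v$ is the same.

(ii) Suppose that $u\notin KV$. We change $K$, preserving all answers, so that $u$ leaves its range. Let $\mathcal P$ and $\mathcal Q$ be the finite sets of values of $\nabla\varphi$ and $\nabla\psi$ at the answers of the resolvents of $B$ and $D$.

The space $E=(KV)^\perp$ has dimension at least $\dim W+2$, so there is a unit vector $\omega_0\in E\cap W^\perp$. The subspaces $E\cap u^\perp$ and $E\cap(W+\mathbb Rp')$, $p'\in\mathcal P$, are proper subspaces of $E$. Choose $\omega\in E$ outside all of them and close to $\omega_0$. Since $u\in\operatorname{ran}K$ and $\langle\omega,u\rangle\ne0$, we have $K^*\omega\ne0$.

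Consider the affine space
$$Z=\{\zeta\in W^\perp:\langle\zeta,\omega\rangle=1\},$$
which contains $\omega_0/\langle\omega_0,\omega\rangle$. If $p'\in\mathcal P\setminus W$, then $p'\notin W+\mathbb R\omega$ by the choice of $\omega$. Thus $\langle\cdot,p'\rangle$ is nonconstant on $Z$. We can therefore choose $\zeta\in Z$, close to $\omega_0$, such that
$$K^*p'-\langle\zeta,p'\rangle K^*\omega\ne M^*q'\qquad(p'\in\mathcal P\setminus W,\ q'\in\mathcal Q).\tag{3.3}$$

Define $\widehat K=(I-\zeta\omega^\top)K$. Then
$$\widehat K|_V=K|_V,\qquad\widehat K^*|_W=K^*|_W,\qquad\widehat K^*\omega=0.$$
We can make $\widehat K$ arbitrarily close to $(I-\omega_0\omega_0^\top)K$, so that $\|\widehat K\|<1$. Also $\widehat K\ne0$, because $\widehat K^*p=t\ne0$. Replacing $K$ by $\widehat K$ thus gives a smooth instance with the same answers. Mark its solution vectors with hats.

By (i), $\hat p\in\mathcal P$ and $\hat q\in\mathcal Q$. Since $\widehat K^*\hat p=M^*\hat q$, condition (3.3) forces $\hat p\in W$. Consequently,
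$$K^*(p-\hat p)=\widehat K^*(p-\hat p)=M^*(q-\hat q)=t-\hat t.$$
Write $(u,v)=(Ky',My'')$ and $(\hat u,\hat v)=(\widehat K\hat y',M\hat y'')$, where $y'+y''=\hat y'+\hat y''=Lx-r$. Then
$$\langle u-\hat u,p-\hat p\rangle+\langle v-\hat v,q-\hat q\rangle=\langle y'+y''-\hat y'-\hat y'',t-\hat t\rangle=0.$$
Strong convexity gives $u=\hat u\in\operatorname{ran}\widehat K\subset\omega^\perp$, a contradiction. The argument is symmetric in $K$ and $M$. $\square$

### 3.1. The lower bound

**Theorem 3.1.** *For every $N\ge0$, an exact $(S,N)$-method satisfies*
$$S\ge d+(\rho-N)_+-5m.$$
*It suffices that the method be exact on smooth instances.*

The proof uses a fixed point to give a short description of the instance. Encoding arguments of this kind are standard in cryptography and data structures [14, 15]. Here length is measured in real numbers.

*Proof.* **Step 1: a family of instances.** Take $C=0$ and
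$$\begin{aligned}
f(x)&=\tfrac12\|x\|^2+\langle z_0,x\rangle+\exp(-\|x\|^2)\pi_0(x),\\
\varphi_i(u)&=\tfrac12\|u\|^2+\exp(-\|u\|^2)\pi_i(u),\\
\psi_i(v)&=\tfrac12\|v\|^2+\exp(-\|v\|^2)\pi_i'(v),
\end{aligned}$$
where the polynomials have degree at most $2N_0$ and $z_0$ is fixed below. Let $\theta\in\mathbb R^\Delta$ list their coefficients and the entries of all $K_i,M_i$. Small coefficients give strongly convex functions.

We choose a base point at which the polynomials vanish. Pick $\ell_i\in\mathcal G_i$ with $L_i^*\ell_i\ne0$. Let both $K_i$ and $M_i$ have first row $\ell_i^\top$. Choose their other $n_i-2$ rows so that $T_i$ has rank
$$\tau_i=\min\{g_i,n_i-1\}\ge\rho_i-1.$$
Take all rows small enough to satisfy the norm bounds.

The vector $(e_1,e_1)$ lies in $\ker T_i^*$, and $R_i^*(e_1,e_1)=L_i^*\ell_i\ne0$. Hence
$$\Theta_i(x)=\tfrac12\operatorname{dist}^2(R_ix-c_i,\operatorname{ran}T_i)$$
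is a nonconstant quadratic. Choose a point at which all $\nabla\Theta_i$ are nonzero, and choose $z_0$ so that this point solves (3.2).

Let $\Omega$ be a small neighborhood of the base point in the manifold defined by $\operatorname{rank}T_i=\tau_i$ for all $i$. Its points are nondegenerate smooth instances, and
$$\dim\Omega=\Delta-\sum_i(n_i-\tau_i)(g_i-\tau_i)=\Delta-\sum_i(g_i-\tau_i).\tag{3.4}$$

**Step 2: a description with $S+\Delta$ reals.** For each $\theta\in\Omega$, select a fixed point and run one iteration. Append the products $K_i^*p_i$ and $M_i^*q_i$ at the end. Their arguments can be read from the earlier calls. Indeed, Lemma 3.1(i) gives a call $u_i=J_{\gamma B_i}\xi$, so $p_i=(\xi-u_i)/\gamma$, and likewise for $q_i$.

We describe $\theta$ by a discrete word and a list of reals. The word records the label, the operators called, and all indices, cases and pivots used below. There are countably many words. The list begins with $s$. A decoder replays the calls, computing each argument by Definition 2.1(ii).

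We repeatedly use one rule. If the data already decoded give linear equations confining a vector to a $k$-dimensional affine space, then $k$ suitable coordinates describe that vector. We call $k$ its *price*. The answers of $C$ are zero. The other answers have the following prices, stated for $B=B_i$ and $K=K_i$ with the index omitted. The operators $A,D_i,M_i$ are treated in the same way.

- An answer of a resolvent of $B$ costs $a$, unless it repeats an earlier such answer, in which case it is free.
- Let $V',W'$ be the spans of the earlier arguments of $K,K^*$. The answer $Ky$ is free if $y\in V'$. Otherwise it costs $a-\dim W'$, since $\langle Ky,w\rangle=\langle y,K^*w\rangle$ is known for $w\in W'$.
- Likewise, $K^*w$ is free if $w\in W'$, and otherwise costs $g-\dim V'$.

Each answer imposes affine equations on $\theta$. For $u'=J_{\gamma B}\xi$, these are $\nabla\varphi(u')=(\xi-u')/\gamma$. We claim that each price equals the drop in dimension of the solution set of these equations in $\mathbb R^\Delta$.

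For products, this holds because the matrices consistent with the answers form an affine space of dimension $(g-\dim V')(a-\dim W')$. For resolvents, it holds because the gradients at any $N_0$ or fewer distinct points $u^j$ can be prescribed independently. Indeed, the polynomial
$$\sum_j\langle w^j,u-u^j\rangle\prod_{l\ne j}\frac{\|u-u^l\|^2}{\|u^j-u^l\|^2}$$
has degree less than $2N_0$, vanishes at each $u^j$, and has gradient $w^j$ there.

After the last call, we describe $\theta$ within the remaining affine space. The whole list has $S+\Delta$ entries.

**Step 3: shortening the description.** Insert the vectors $t_i$ immediately after $s$, at a cost of $\sum_ig_i$. Consider the first call $x=J_{\gamma A}\xi$ returning the solution. By (3.2),
$$x=\xi-\gamma\Big(z-\sum_iL_i^*t_i\Big).\tag{3.5}$$
This answer is now free, which saves $h$ reals.

Fix a block, omit its index, and let $V,W$ be as in Lemma 3.1(ii). We claim a net saving of at least
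$$a+g-\dim V-\dim W-1\tag{3.6}$$
on the calls to $B,K,K^*$.

Let $j_B$ be the first call $u=J_{\gamma B}\xi$ returning $u$. Let $j_*$ be the first call after which $p$ lies in the span of the arguments of $K^*$. It exists because of the appended product, and it enlarges that span because $p\ne0$. Its argument lies in $W'+\mathbb Rp$. Since $K^*p=t$, its answer is free as soon as the decoder knows $p$.

*Case 1: $j_*<j_B$.* Once the argument of call $j_*$ has been computed, describe $p$ using at most $\dim W$ additional reals. The answer of that call becomes free, saving at least $g-\dim V$. The answer $u=\xi-\gamma p$ of call $j_B$ also becomes free, saving $a$. This proves (3.6).

*Case 2: $j_B<j_*$.* Let $V_0$ and $V_*$ be the spans of the arguments of $K$ before $j_B$ and before $j_*$. There are three savings.

- At call $j_B$, the decoder knows $\langle Ky,u\rangle=\langle Ky,\xi\rangle-\gamma\langle y,t\rangle$ for every $y\in V_0$. This saves $\dim KV_0$. Afterwards it knows $u$ and $p$.
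- Between $j_B$ and $j_*$, every answer $Ky$ with $y\notin V'$ satisfies $\langle Ky,p\rangle=\langle y,t\rangle$. This is an additional independent equation, because $p\notin W'$. These equations save $\dim V_*-\dim V_0$.
- The answer of call $j_*$ is free, saving $g-\dim V_*$.

Their sum is
$$g-\dim(V_0\cap\ker K)\ge g-\dim V+\dim KV.$$
To reach (3.6), it remains to save $a-\dim W-\dim KV-1$. We may assume that this number is positive. Lemma 3.1(ii) then gives $u\in KV$.

If $u\in KV_0$, the equations used at call $j_B$ determine $u$ completely. This saves a further $a-\dim KV_0$, which is enough.

Otherwise, consider the first product $Ky$ after which $u$ lies in the span of the answers of $K$. It occurs after $j_B$, and its answer lies in the known subspace $KV'+\mathbb Ru\subset KV$. Its price was at least $a-\dim W-1$ after the savings above, and it now becomes at most $\dim KV$. This proves (3.6).

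The same claim holds for the calls to $D,M,M^*$. These $2m$ groups of calls are disjoint. The sum of their quantities $\dim V+\dim W$ is at most $N+2m$. The length of the description is therefore at most
$$S+\Delta+\sum_ig_i-h-\Big(\sum_i(n_i+2g_i)-N-4m\Big)=S+\Delta-d-\sum_ig_i+N+4m.$$

For each word, the decoder is a composition of the maps in Definition 2.1(ii), smooth functions, and Gaussian elimination with prescribed pivots. It is therefore countably Lipschitz. Lemma 2.1 and (3.4) give
$$S\ge d+\sum_i\tau_i-N-4m\ge d+\rho-N-5m.\tag{3.7}$$

**Step 4: a bound independent of $N$.** Repeat Steps 1 and 2 with $K_i,M_i$ fixed, having first row $\ell_i^\top$ and all other rows zero. Now $\theta$ lists only polynomial coefficients, $\Omega$ is open, and all products are free.

Here $u_i\in\mathbb Re_1$, $v_i\in\mathbb Re_1$ and $t_i\in\mathbb R\ell_i$. The first answers equal to $u_i$ and $v_i$ thus cost one real each. By (3.5), the first answer equal to $x$ costs at most $m$. The saving is at least $d-3m$, so Lemma 2.1 gives $S\ge d-3m$. Together with (3.7), this proves the theorem. $\square$

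### 3.2. A matching algorithm

We use the forward-backward step with projection correction of Giselsson [16], but perform the projection in a smaller coordinate space. The proof is the usual separating hyperplane argument.

**Lemma 3.2.** *Let $\Phi$ be a linear map on a Euclidean space whose range contains a zero of $\mathbf M+\mathbf S+\mathbf Q$. With $\gamma=2/\mu$, define*
$$\left\lfloor\begin{aligned}
\mathbf x&=\Phi\mathbf s,\qquad\tilde{\mathbf x}=J_{\gamma\mathbf M}(\mathbf x-\gamma\mathbf S\mathbf x-\gamma\mathbf Q\mathbf x),\\
\boldsymbol\delta&=(\gamma^{-1}I-\mathbf S)(\mathbf x-\tilde{\mathbf x}),\\
\mathbf s^+&=\mathbf s-\frac{\mu\|\mathbf x-\tilde{\mathbf x}\|^2}{4\|\Phi^*\boldsymbol\delta\|^2}\Phi^*\boldsymbol\delta,
\end{aligned}\right.\tag{3.8}$$
*where $\mathbf s^+=\mathbf s$ if $\Phi^*\boldsymbol\delta=0$. Every point of $\mathcal Z=\Phi^{-1}(\operatorname{zer}(\mathbf M+\mathbf S+\mathbf Q))$ is fixed, and every sequence of iterates converges to a point of $\mathcal Z$.*

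*Proof.* We have $\mathbf x=\tilde{\mathbf x}$ if and only if $\mathbf s\in\mathcal Z$. Let $\bar{\mathbf s}\in\mathcal Z$ and $\bar{\mathbf x}=\Phi\bar{\mathbf s}$. Since $\boldsymbol\delta-\mathbf Q\mathbf x\in(\mathbf M+\mathbf S)\tilde{\mathbf x}$, monotonicity, cocoercivity and Young's inequality give
$$\langle\boldsymbol\delta,\tilde{\mathbf x}-\bar{\mathbf x}\rangle\ge\langle\mathbf Q\mathbf x-\mathbf Q\bar{\mathbf x},\tilde{\mathbf x}-\bar{\mathbf x}\rangle\ge-\tfrac\mu4\|\mathbf x-\tilde{\mathbf x}\|^2.$$
Skewness gives $\langle\boldsymbol\delta,\mathbf x-\tilde{\mathbf x}\rangle=\frac\mu2\|\mathbf x-\tilde{\mathbf x}\|^2$. Hence
$$\langle\Phi^*\boldsymbol\delta,\mathbf s-\bar{\mathbf s}\rangle\ge\tfrac\mu4\|\mathbf x-\tilde{\mathbf x}\|^2.$$
In particular, $\Phi^*\boldsymbol\delta=0$ implies $\mathbf x=\tilde{\mathbf x}$. There is a constant $\beta>0$ such that $\|\Phi^*\boldsymbol\delta\|\le\beta\|\mathbf x-\tilde{\mathbf x}\|$, and therefore
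$$\|\mathbf s^+-\bar{\mathbf s}\|^2\le\|\mathbf s-\bar{\mathbf s}\|^2-\frac{\mu^2}{16\beta^2}\|\mathbf x-\tilde{\mathbf x}\|^2.$$
The iterates are bounded and $\mathbf x-\tilde{\mathbf x}\to0$. By continuity, every cluster point lies in $\mathcal Z$. Taking $\bar{\mathbf s}$ to be a cluster point proves convergence. $\square$

We now construct $\Phi$. Fix integers $0\le k_i\le\rho_i$. For each $i$, the label contains a set $I_i\subset\{1,\dots,n_i\}$ of size $k_i$ and a pointer $j_i\in\{1,\dots,n_i\}$.

Each row $T_i^*e_j$, $j\in I_i$, costs one product. Let $E_i$ be the span of these rows. Let $I_i'\subset I_i$ be the lexicographically first subset indexing a basis of $E_i$. The restriction $F_i$ of $T_i^*$ to vectors supported on $I_i'$ is injective, and $F_i^\dagger$ denotes its pseudoinverse. For $w'\in\mathbb R^{n_i}$ vanishing on $I_i'$, set
$$\Pi_iw'=w'-F_i^\dagger T_i^*w'.$$
If $T_i^*w=0$ and $w'$ is the part of $w$ outside $I_i'$, then $\Pi_iw'=w$. Thus $\ker T_i^*\subset\operatorname{ran}\Pi_i$.

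Define a second map $Y_i$ as follows.

- If $g_i>n_i$, let $Y_i\eta=T_i^*\eta$ for $\eta\in\mathbb R^{n_i}$ vanishing on $I_i\setminus I_i'$.
- If $g_i\le n_i$, let $Y_i$ be the identity on $\mathcal G_i$.

In both cases $\operatorname{ran}T_i^*\subset\operatorname{ran}Y_i$. Put
$$\Phi\big(x,(w_i'),(\eta_i)\big)=\big(x,(\Pi_iw_i'),(Y_i\eta_i)\big).$$
In a zero of $\mathbf M+\mathbf S+\mathbf Q$, each $y_i$ may be replaced by its projection onto $\operatorname{ran}T_i^*$. The range of $\Phi$ therefore contains a zero.

Call block $i$ *deficient* if $g_i\le n_i$ and $|I_i'|<k_i$. In a deficient block, only vectors $\eta_i\in E_i$ are stored, through their $|I_i'|$ coefficients in the selected basis. All other components are stored through their free coordinates. Unused entries of the state are left unchanged.

**Algorithm 3.1.** One iteration consists of the following steps.

1. Compute the rows indexed by the sets $I_i$. Read $\mathbf s=(x,(w_i'),(\eta_i))$ from the state, and output $x$.
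2. Compute $\mathbf s^+$ by (3.8).
3. If $\eta_i^+\in E_i$ in every deficient block, store $\mathbf s^+$.
4. Otherwise, keep the stored reals and *repair* each deficient block with $\eta_i^+\notin E_i$. To do so, compute $T_i^*e_{j_i}$. If it is outside $E_i$, replace the smallest element of $I_i\setminus I_i'$ by $j_i$. In either case, advance $j_i$ cyclically.

**Theorem 3.2.** *Algorithm 3.1 is an exact $(S,N)$-method with*
$$S=d+\rho-\sum_ik_i,\qquad N=16m+\sum_ik_i.$$
*It evaluates $C$ and each resolvent once per iteration. On every instance and from every initial state, the states converge and the outputs converge to a solution of (1.1).*

*Proof.* The vector $w_i'$ has $n_i-|I_i'|$ free coordinates. Outside deficient blocks, $\eta_i$ has $\rho_i-k_i+|I_i'|$ free coordinates. In a deficient block it needs only $|I_i'|$. Each block thus needs at most $n_i+\rho_i-k_i$ reals.

An application of $\mathbf S$ costs four products per block. The constant $c_i$ in $J_{\gamma\mathbf M}$ is absorbed by applying $K_i$ to $L_ix-y_i-r_i$. The resolvents of $B_i^{-1},D_i^{-1}$ are obtained from Moreau's identity. There are two applications of $\mathbf S$, and each of $\Pi_i,\Pi_i^*,Y_i,Y_i^*$ costs at most two products. A repair costs one more product, but it occurs only when $Y_i$ is the identity. This gives at most $16+k_i$ products per block. The remaining operations are arithmetic and comparisons, so Definition 2.1 is satisfied.

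A repair never shrinks $E_i$, and after it the inspected row lies in $E_i$. After $n_i$ repairs of block $i$, we therefore have $E_i=\operatorname{ran}T_i^*$. Since $\tilde y_i=y_i-\gamma T_i^*w_i$, the $\mathcal G_i$-component of $\boldsymbol\delta$ is $T_i^*\tilde w_i$. In a deficient block, $\eta_i^+-\eta_i$ thus lies in $\operatorname{ran}T_i^*$, and no further repair of that block occurs. Eventually the label is constant and the algorithm is (3.8) with a fixed $\Phi$. Lemma 3.2 gives convergence.

In particular, the output at any fixed point is a solution. To obtain a fixed point, choose each $I_i$ so that $|I_i'|=\min\{k_i,\operatorname{rank}T_i\}$. Every deficient block then has $E_i=\operatorname{ran}T_i^*$. A zero with $y_i\in\operatorname{ran}T_i^*$ for all $i$ can now be represented by a state, and that state is fixed. $\square$

Taking $\sum_ik_i=\min\{\rho,N-16m\}$ completes the proof of (1.2).

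**Remark 3.1.** Consider the algorithm of Huang et al. in its operator form [6, (3.2)], with a constant positive relaxation parameter. Its fixed points are the zeros of $\mathbf M+\mathbf S+\mathbf Q$. It stores $d+\sum_ig_i$ reals and uses $5m$ products. If $g_i\le n_i$ for all $i$, Theorem 3.1 shows that an exact method with as many products can save at most $10m$ reals. Otherwise, Theorem 3.2 saves $\sum_i(g_i-n_i)_+$ reals using $16m$ products.

**Remark 3.2.** For large $k_i$, Algorithm 3.1 needs substantial workspace within an iteration. Its purpose is to show that the coefficient of $N$ in Theorem 3.1 is optimal.

We can also classify the possible numbers of stored vectors.

**Corollary 3.1.** *Fix $m$, $N\ge16m$, and nonnegative integers $\lambda,\kappa_i,\alpha_i,\beta_i$. Exact $(S,N)$-methods with*
$$S=\dim\Big(\mathcal H^\lambda\oplus\bigoplus_i\big(\mathcal G_i^{\kappa_i}\oplus\mathcal X_i^{\alpha_i}\oplus\mathcal Y_i^{\beta_i}\big)\Big)$$
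*exist in all dimensions if and only if $\lambda\ge1$ and, for each $i$, componentwise,*
$$(\kappa_i,\alpha_i,\beta_i)\ge(1,1,1)\qquad\text{or}\qquad(\kappa_i,\alpha_i,\beta_i)\ge(0,2,2).$$

*Proof.* In Theorem 3.1, let one of $h,a_i,b_i$ tend to infinity while the other dimensions stay fixed. This gives $\lambda,\alpha_i,\beta_i\ge1$. Letting $a_i=g_i\to\infty$ gives $\alpha_i+\kappa_i\ge2$, and similarly $\beta_i+\kappa_i\ge2$. Conversely, the stated conditions imply $S\ge d+\rho$, so Theorem 3.2 applies with all $k_i=0$. $\square$

Thus the variables in [6] form a minimal set. With a bounded number of products, removing $y_i$ requires doubling both dual variables of block $i$.

### 3.3. Applications to convex minimization problems

On smooth instances, (1.1) is the optimality condition of
$$\min_{x\in\mathcal H}\ f(x)+\sum_{i=1}^m\big((\varphi_i\circ K_i)\square(\psi_i\circ M_i)\big)(L_ix-r_i)-\langle z,x\rangle.\tag{3.9}$$
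Theorem 3.1 therefore applies to proximal methods designed only for (3.9) with smooth strongly convex functions. When the matrices are sufficiently tall, even accurate prior knowledge of them does not help.

**Theorem 3.3.** *Suppose that $\min\{a_i,b_i\}\ge g_i+N+2$ for all $i$. Let $\mathcal O$ be any nonempty open set of tuples $(K_i,M_i)_i$ of nonzero matrices of norm less than one. An $(S,N)$-method that is exact on the smooth instances with matrices in $\mathcal O$ satisfies*
$$S\ge h+\sum_i(a_i+b_i+g_i)-N-4m.$$

*Proof.* In Step 1 of the proof of Theorem 3.1, choose a base point in $\mathcal O$ at which all $K_i,M_i$ are injective. Then $\tau_i=g_i$. Since the adjoints are surjective, there is a pair $(p,q)$ with $K_i^*p=M_i^*q=\ell_i$. This pair replaces $(e_1,e_1)$ in the proof of nondegeneracy. Shrink $\Omega$ so that its matrices lie in $\mathcal O$.

The only other place where a matrix changes is Lemma 3.1(ii). There,
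$$\dim\ker K^*\ge N+2>\dim W,$$
so we may choose $\omega_0\in\ker K^*\cap W^\perp$. Then $(I-\omega_0\omega_0^\top)K=K$, and $\widehat K$ can be taken so close to $K$ that the modified tuple lies in $\mathcal O$. The same applies to $M$. The first inequality in (3.7) gives the result. $\square$

In this range, the lower bound thus persists for well-conditioned $K_i$ and $M_i$.

## 4. Storage counts for image denoising

The $\ell_2$-IC and $\ell_2$-MIC models used in [5, 6] have $m=1$. Table 1 lists the storage in their dimensions for an image with $P$ pixels. The entries are counts, not measurements.

**Table 1.** Reals carried between iterations, for $N\le P$.

| Model | $(h,g,a,b)$ | Forward-backward [5] | Huang et al. [6] | Lower bound |
|---|---|---|---|---|
| $\ell_2$-IC | $(P,P,2P,2P)$ | $8P$ | $6P$ | $6P-N-5$ |
| $\ell_2$-MIC | $(P,2P,2P,2P)$ | $11P$ | $7P$ | $7P-N-5$ |

For example, the $481\times321$ test image in [6] has $P=154401$. In the $\ell_2$-IC dimensions, an exact method that stores only $(x,p,q)$ needs a budget of at least $154396$ products per iteration. Five products suffice when $y$ is also stored.

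These bounds concern methods that access $K$ and $M$ through products. A method written for one exactly known pair can do better. In the $\ell_2$-MIC model $K=I$, and Lemma 3.2 with $\Phi(x,q,y)=(x,(M^*q,q),y)$ needs only $5P$ reals.

## 5. Conclusions

For finite-dimensional inclusions with $m$ parallel sums, we determined up to $O(m)$ the least storage of an exact method with $N\ge16m$ products per iteration. It equals $d+(\rho-N)_+$. When $\dim\mathcal G_i\le\dim\mathcal X_i+\dim\mathcal Y_i$ for all $i$, the simplification of Huang et al. leaves at most $10m$ scalars to be saved at the same number of products. The lower bound does not cover methods that lack exact fixed points, or that rely on a special initialization to avoid incorrect ones.
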